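# Closed-Loop Experiments with Open-Loop Treatment Histories: A Queueing Design for Slowly Changing Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a closed-loop experiment, stimulation is triggered by behavior, so different animals and different arms receive different treatment histories. This has been regarded as an inherent obstacle to comparing arms, and it underlies Church's 1964 objection to yoked controls. We show that the obstacle can be removed by design when behavior changes slowly.

Consider $K$ episodes of $\Gamma$ decision points, with unknown dynamics, hidden states and treatment feedback within each episode. Suppose the conditional probabilities of the triggering behavior lie in $[\delta,1-\delta]$ and change by at most $\eta$ between episodes. We 1) construct a protocol that stimulates only during the behavior and estimates nothing, yet, for fixed $\Gamma$ and after a logarithmic run-in, delivers a sequence within total variation $O(\eta\sqrt K)$ of an i.i.d. sequence independent of the animal; 2) deduce that a difference in arm means has bias $O(\eta\sqrt K)$ for the on-target effect, provided off-target responses are independent of behavior given latent traits; 3) prove that no design stimulating at a constant rate improves this order in the worst case; and 4) extend the construction to uninterrupted sessions with slowly changing, uniformly mixing hidden Markov behavior. When outcome regressions also change slowly, the protocol yields availability-conditional contrasts of treatment sequences, averaged over a common population.

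*Keywords:* closed-loop designs, optogenetics, treatment–confounder feedback, yoked controls, natural direct effects, Burke's theorem

## 1 Introduction

Many optogenetics experiments ask what happens when a neural pathway is stimulated while an animal performs a particular behavior. Let $I_t$ indicate that the behavior occurs at timepoint $t$, so that the animal is "available". Let $A_t\le I_t$ indicate a laser pulse. Animals are randomized to express a light-sensitive protein ($G=1$) or not ($G=0$), and an outcome $Y$ is compared between arms. The control arm is meant to account for off-target effects of the light.

In an open-loop design this works, because both arms receive pulse sequences from one distribution, chosen by the investigator. In a closed-loop design the animal helps to choose its sequence. If stimulation changes behavior, the arms accumulate different doses with different timing. The difference in means then mixes the on-target effect with the off-target effects of two different exposures.

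Loewinger, Levis and Pereira (2024) developed sequential excursion effects for these experiments and drew attention to this problem. They observed that it affects both macro summaries and between-arm comparisons of excursion effects. They warned that matching doses by using other animals' data can induce interference. They therefore advised open-loop protocols where possible, and caution in comparing arms otherwise. They also left open whether availability-conditional estimands have an analogue for sequences of treatments.

The difficulty is older than optogenetics. A yoked control receives a replay of the sequence earned by another animal, which matches the marginal law of treatment exactly. Church (1964) showed that the comparison is nevertheless biased. The first animal's sequence is tailored to its own traits, and the second animal's is not.

Both problems would be resolved by a protocol whose pulses are all triggered by behavior, but whose *entire pulse sequence has the same law in every animal*. We construct such a protocol and determine how accurate any such protocol can be. Our results assume that availability probabilities are bounded away from zero and one, and change by at most $\eta$ between episodes.

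1. For behavior that does not change between episodes, the protocol in equilibrium delivers an exactly i.i.d. sequence. Started from scratch, with $K$ episodes of fixed length, it does so up to total variation $O(\eta\sqrt K)$ after a run-in.
2. If off-target responses are independent of behavior given latent traits, the on-target effect is recovered with error of the same order. No design that stimulates at a constant rate does better, with any number of animals.
3. If episode-level outcome regressions also change slowly, unweighted means recover availability-conditional sequence effects with error $O(\eta)$.
4. For uninterrupted sessions of length $T$ with uniformly mixing hidden Markov behavior, the critical change per timepoint is $T^{-1/2}$, up to an arbitrarily small power of $T$.

Section 2 gives notation and related work. Section 3 defines the protocol and estimands, and Section 4 states the results. Sections 5 and 6 discuss practice and limitations. All proofs are in the Appendices.

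## 2 Preliminaries

### 2.1 Notation, Designs and Terminology

**Notation.** A session has $K$ *episodes*, such as trials separated by rest intervals. Each has $\Gamma$ decision points. At point $j$ of episode $k$ we observe availability $I_{kj}\in\{0,1\}$ and choose a binary treatment $A_{kj}\le I_{kj}$. We write $\bar A$ for the whole treatment sequence.

The within-episode history $H_{kj}=((I_{ki},A_{ki}))_{i<j}$ is a word in the letters $00$, $10$ and $11$. These words form a tree $\mathcal H$, in which $H_{kj}$ has *depth* $j$.

The variable $U$ collects the animal's latent traits. It can have any dimension and is independent of $G$. The $\sigma$-field $\mathcal F_k$ contains $U$, $G$ and everything, observed or hidden, that has happened by the end of episode $k$. Potential outcomes are written with parentheses, and we assume consistency. We write $\mathcal L$ for a law and $\mathrm{TV}$ for total variation distance.

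**Behavior.** Fix $h\in\mathcal H$ of depth $j$, and suppose the treatments listed in $h$ are given in episode $k$. Let $\theta_k(h)$ be the probability of availability at point $j$, conditional on $\mathcal F_{k-1}$ and on the availabilities listed in $h$. A protocol's random numbers are drawn independently of the animal, so

$$
\mathbb P(I_{kj}=1\mid \mathcal F_{k-1},\,H_{kj},\,\text{the random numbers of episode }k)=\theta_k(H_{kj}). \tag{1}
$$

The vector $\theta_k$ is unknown and $\mathcal F_{k-1}$-measurable. Equation (1) imposes no Markov or parametric structure within an episode.

### 2.2 Background and Relevant Literature

Boruvka et al. (2018) condition on availability at a single decision. Jiang et al. (2024) define the effect of the latest treatment among units eligible under a given past, a population that varies with that past. McClean and Díaz (2025) obtain a common population for two regimes by cross-world weighting. These works, like Loewinger et al. (2024), adapt the estimand to a given assignment mechanism. We change the mechanism.

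Our starting point is the theorem of Burke (1956): an equilibrium M/M/1 queue has Poisson departures, whatever its service rate. The discrete-time version is due to Hsu and Burke (1976). The proof by time reversal goes back to Reich (1957). See Kelly (1979) for product-form networks, and Draief, Mairesse and O'Connell (2005) for joint forms of Burke's theorem like the one used in Appendix A. The case $\Gamma=1$ of Proposition 4.4 is this classical result.

Related devices have been used to hold event rates steady. They include interval schedules that store uncollected reinforcers (Vaughan and Miller, 1984) and percentile schedules (Galbicka, 1994). Online conformal prediction produces i.i.d. error indicators from exchangeable data (Vovk, 2002). Its adaptive version controls their long-run frequency under distribution shift (Gibbs and Candès, 2021).

Here we must control the joint law of the whole sequence and the animal's traits. We must do so while treatment alters behavior, both immediately and through learning. To our knowledge, the protocol that achieves this, the bound under history-dependent change, its matching lower bound and the causal consequences are new.

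## 3 Proposed Protocol and Estimands

### 3.1 The Queueing Protocol

Fix a rate $r\in(0,1)$ and a treatment probability $p\in(0,1)$. For each animal, keep one counter $q(h)$ for each $h\in\mathcal H$, initially zero. At a decision point with history $h$ and availability $I$, draw independent $R\sim\mathrm{Bernoulli}(r)$ and $B\sim\mathrm{Bernoulli}(p)$, and set

$$
D=I\,\mathbf 1\{q(h)+R>0\},\qquad q(h)\leftarrow q(h)+R-D,\qquad A=DB. \tag{2}
$$

Thus a token arrives with probability $r$, and waits until the animal is available after the same within-episode history. Spending a token creates an *offer*, $D=1$. The coin $B$ decides whether the offer becomes a pulse. Counters carry over between episodes.

The counters need a run-in, which we carry out one depth at a time. Fix $b\ge1$. Point $j$ is ignored in episodes $k\le (j-1)b$. In the next $b$ episodes, (2) is applied there with the laser disconnected, so $A=0$. In episodes $k>jb$ the point is *live*.

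Let $O$ be the list of pairs $(D,B)$ at all live points. It determines $\bar A$. Let $\nu$ be the law under which all entries of $O$ are independent, with $D\sim\mathrm{Bernoulli}(r)$ and $B\sim\mathrm{Bernoulli}(p)$. Under $\nu$, pulses at live points are i.i.d. $\mathrm{Bernoulli}(rp)$.

### 3.2 Estimands

**The on-target effect.** Let $Y(g,\bar a)\in[0,1]$ be the end-of-session outcome in arm $g$ under pulse sequence $\bar a$. Define

$$
\psi=\mathbb E\{Y(1,\bar A)-Y(0,\bar A)\mid G=1\}.
$$

This compares a treatment-arm animal with the same animal, receiving the same light, without the protein. It is a natural direct effect (Robins and Greenland, 1992; Pearl, 2001) whose mediator is the whole pulse sequence.

**Availability-conditional sequence effects.** Let $Y_k\in[0,1]$ be an outcome at the end of episode $k$. For $\boldsymbol a\in\{0,1\}^\Gamma$, write $\boldsymbol I_k(\boldsymbol a)=\boldsymbol 1$ for the event that the animal would be available at every point of that episode when given $\boldsymbol a$. Define

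$$
g_k(\boldsymbol a)=\mathbb E\{Y_k(\boldsymbol a)\mid\mathcal F_{k-1},\,\boldsymbol I_k(\boldsymbol a)=\boldsymbol 1\},\qquad \varphi_k(\boldsymbol a)=\mathbb E\,g_k(\boldsymbol a).
$$

Contrasts of $\varphi_k$ compare delivered sequences. For every $\boldsymbol a$ they average over the same distribution of animals and pre-episode histories, hidden components included. They do not remove selection on hidden variables that arise during the episode itself.

## 4 Identification by Design

### 4.1 Assumptions

**Assumption 4.1 (Availability).** For some $\delta\in(r,1/2)$, all $\theta_k(h)$ lie in $[\delta,1-\delta]$ almost surely.

**Assumption 4.2 (Slow change).** For some $\eta\in[0,1]$, $\max_h|\theta_{k+1}(h)-\theta_k(h)|\le\eta$ almost surely for all $k$.

**Assumption 4.3 (Off-target responses).** Given $U$, the collection $\{Y(0,\bar a)\}_{\bar a}$ is independent of the potential availabilities in both arms.

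Assumption 4.1 asks the investigator to choose $r$ below the smallest availability probability. Assumption 4.2 allows a pulse to have a large effect within its episode, and allows animals and arms to differ widely. It restricts only the speed of change between episodes. That change may depend in any way on past pulses, unreinforced behavior and hidden variables. Learning spread evenly over a session has $\eta$ of order $1/K$.

Assumption 4.3 is used only for between-arm comparisons. It permits unmeasured confounding of behavior and outcome through $U$. It also permits an arbitrary interaction between $U$ and the whole light sequence.

Throughout, $C$ denotes a constant depending only on $(\delta,r,p)$, and $L$ denotes a number of the form $C^\Gamma$. In proofs both may increase from line to line.

### 4.2 Treatment Histories That Do Not Depend on the Animal

For $y\in(r,1)$, put $\rho(y)=r(1-y)/\{(1-r)y\}<1$. Define a law on counter arrays by

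$$
\pi_\theta(q)=\prod_{h\in\mathcal H}\{1-\rho(\theta(h))\}\,\rho(\theta(h))^{q(h)}.
$$

**Proposition 4.4.** *Suppose $\theta_k=\theta\in(r,1)^{\mathcal H}$ is fixed, all points are live, and the initial counters have law $\pi_\theta$. Then $O$ has law $\nu$ exactly. The final counters have law $\pi_\theta$ and are independent of $O$.*

The equilibrium law of the counters depends on the animal, but the law of the offers does not. Our main result shows that this property survives both an empty start and history-dependent learning.

**Theorem 4.5.** *Run the protocol of Section 3.1 from empty counters. Under Assumptions 4.1 and 4.2, within each arm,*

$$
\mathrm{TV}\big(\mathcal L(U,O),\ \mathcal L(U)\otimes\nu\big)\ \le\ \varepsilon:=L\sqrt K\,\big(\eta+e^{-b/L}\big).
$$

For fixed $\Gamma$ and $\eta>0$, a run-in with $b=\lceil L\log(e/\eta)\rceil$ gives $\varepsilon=O(\eta\sqrt K)$. The bound covers every feature of the treatment history at once, including dose, timing and association with $U$. It can tend to zero while behavior changes substantially over the session.

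One might instead estimate $\theta_k$ and make an offer with probability $r/\hat\theta_k(h)$ when the animal is available. Averaging over $w$ episodes gives an error bound of order $w^{-1/2}+w\eta$, which is at best $\eta^{1/3}$. Under the queueing protocol, the conditional probability of an offer, given $U$ and earlier entries of $O$, is within $O(\eta)$ of $r$ in root mean square (Lemma B.2).

### 4.3 Causal Consequences

**Corollary 4.6.** *Suppose Assumptions 4.1–4.3 hold and the treatment arm uses the queueing protocol. Let the control arm use either the same protocol or open-loop pulses generated from $\nu$. Then*

$$
\big|\mathbb E(Y\mid G=1)-\mathbb E(Y\mid G=0)-\psi\big|\le2\varepsilon .
$$

*If also $Y(1,\bar a)=Y(0,\bar a)$ for all $\bar a$, then a level-$\alpha$ permutation test based on the outcomes of $n$ independent animals rejects with probability at most $\alpha+n\varepsilon$.*

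No animal's data affect another animal's treatment, so this form of dose matching introduces no interference.

The corollary also supplies a replacement for the yoked control. Let the arms differ only in that one uses the queueing protocol and the other receives open-loop pulses from $\nu$. Assumption 4.3 then expresses the null hypothesis that stimulation acts without regard to what the animal is doing. The permutation test is valid for this null up to $n\varepsilon$, whatever the individual differences in response.

**Corollary 4.7.** *Suppose Assumptions 4.1 and 4.2 hold, and $|g_{k+1}(\boldsymbol a)-g_k(\boldsymbol a)|\le\eta$ almost surely for all $k$. Under the queueing protocol, for $k>\Gamma b$,*

$$
\big|\mathbb E(Y_k\mid \boldsymbol D_k=\boldsymbol 1,\ \boldsymbol A_k=\boldsymbol a)-\varphi_k(\boldsymbol a)\big|\le L\big(\eta+e^{-b/L}\big),
$$

*where $\boldsymbol D_k$ and $\boldsymbol A_k$ list the offers and pulses of episode $k$.*

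To see why conditioning on offers matters, take $\Gamma=2$, $U\sim\mathrm{Bernoulli}(1/2)$ and $Y_k=UA_{k2}$. No animal has any synergy. Let every availability probability be $1/2$, except that after a pulse it is $0.2+0.6U$.

Under a conventional protocol, restrict attention to episodes in which both points are available. The apparent effect of the second pulse is $0.5$ without a first pulse and $0.8$ with one. Under the queueing protocol in equilibrium, with $r<0.2$, restrict attention to episodes with two offers. Both effects are then $0.5$.

### 4.4 Limits on All Designs

We now allow any experiment, with any number of animals, in which treatment-arm pulses satisfy $A\le I$. Assignments in either arm may depend on independent random numbers and on all availabilities, pulses and end-of-session outcomes recorded so far. This includes yoking and dose matching across animals. Call two populations *indistinguishable* if they give these recorded data the same law.

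**Theorem 4.8.**

*(a) Let $0<\eta\le1-2\delta$. For every such experiment, there are two indistinguishable populations satisfying Assumptions 4.1–4.3 whose on-target effects differ by at least*

$$
\tfrac14\,\mathbb E\min\{1,\eta\sqrt N\},
$$

*where $N$ is the number of pulses received by a treatment-arm animal in these populations.*

*(b) Suppose the treatment-arm protocol is run separately on each animal. Let $P_+$ and $P_-$ be its laws of $\bar A$ under any two behaviors satisfying Assumptions 4.1 and 4.2. Then, for any control-arm protocol, there are two indistinguishable populations satisfying Assumptions 4.1–4.3 whose on-target effects differ by $\mathrm{TV}(P_+,P_-)$.*

Every estimator has absolute bias at least half the stated gap in one of the two populations. Suppose a design stimulates, in expectation, at least a fraction $f$ of the $K\Gamma$ points. By concavity, the gap in (a) is then at least $\frac f4\min\{1,\eta\sqrt{K\Gamma}\}$. Combining this with Corollary 4.6 gives the following conclusion.

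> For fixed $\Gamma$, provided the run-in takes at most half the session, the best worst-case bias attainable with a constant stimulation rate is of order $\min\{1,\eta\sqrt K\}$.

Part (b) shows that making the law of $\bar A$ the same across animals is necessary as well as sufficient. It also applies to the conventional protocol $\mathbb P(A=1\mid I)=pI$. For constant availability probabilities $\delta$ and $1-\delta$, the total dose separates $P_+$ from $P_-$ as $K\to\infty$. The gap therefore tends to one even when $\eta=0$, however the control arm is run.

The queueing protocol allows any pulse rate $rp<\delta$ at live points. A common rate above $\delta$ is impossible, since an animal may be available only that often.

### 4.5 Sessions Without Natural Episodes

Now consider timepoints $t=0,\ldots,T$. Let $I_t$ be a function of a hidden state $S_t$. Given the past, $S_{t+1}$ has law $P_t(\cdot\mid S_t,A_t)$. The kernel $P_t$ may itself depend on $U$, $G$ and the history through $S_t$. Assume that, for a known integer $s$ and a known $\gamma\in(0,1)$, the following hold under every admissible choice of pulses.

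- **(i)** $\mathrm{TV}\big(P_{t+1}(\cdot\mid x,a),P_t(\cdot\mid x,a)\big)\le\eta$ for all $x,a$.
- **(ii)** Any two rows of the $s$-th power of $P_t(\cdot\mid\cdot,0)$ are within total variation $\gamma$.
- **(iii)** Given the past through $A_t$, and no pulses at $t+1,\ldots,t+s-1$, the probability that $I_{t+s}=1$ lies in $[\delta,1-\delta]$.

These conditions allow refractory periods and strong short-term treatment feedback.

**Theorem 4.9.** *Fix $\zeta\in(0,1/2)$ and assume (i)–(iii). There is a constant $f>0$, depending only on $(\zeta,\delta,s,\gamma)$, with the following property. For all large $T$, there are a closed-loop protocol and a law $\nu_T$, neither depending on the animal, such that the expected number of pulses is at least $fT$ and, within each arm,*

$$
\mathrm{TV}\big(\mathcal L(U,\bar A),\ \mathcal L(U)\otimes\nu_T\big)\le T^{1/2+\zeta}\eta+T^{-1}.
$$

The populations in Theorem 4.8(a), with $\Gamma=1$, satisfy (i)–(iii). Thus, under Assumption 4.3 and at a constant stimulation rate, the bias for $\psi$ can be made to vanish when $\eta=T^{-\beta}$ with $\beta>1/2$. It cannot be made to vanish uniformly when $\beta\le1/2$.

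## 5 Proposals for the Optogenetics Community

When a between-arm comparison is a main goal and behavior changes gradually, we suggest gating the laser by (2), with the same $r$, $p$ and run-in in every arm. The rate $r$ should be below the lowest availability probability anticipated in any arm. When the question is whether pairing with behavior matters, the comparison arm should receive pulses generated from $\nu$.

Offers should be logged along with availability and pulses. At live points, the probability of a pulse given the past and the current offer is $pD$. The methods of Loewinger et al. (2024) therefore remain applicable, with $D$ as the availability indicator. The log also provides a diagnostic: under Assumptions 4.1 and 4.2, any level-$\alpha$ test of $O\sim\nu$ rejects with probability at most $\alpha+\varepsilon$.

## 6 Discussion

Divergent treatment histories are not an unavoidable feature of closed-loop stimulation. For slowly changing behavior they can be prevented without a model of the animal, and the permissible speed of change has a sharp order.

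There are several limitations. First, the constant $C^\Gamma$ is not optimized and may be large, especially when availability is rare. We have not evaluated finite-session performance. Second, abrupt changes between episodes are excluded. Third, Assumption 4.3 can fail if off-target effects depend on moment-to-moment behavior. Theorem 4.5 is unaffected, but the difference in means then need not equal a natural direct effect.

Finally, $\psi$ refers to the protocol that was run. Under (2), every pulse coincides with the behavior, but performing the behavior more often does not earn more pulses in the long run. This is true of any protocol that equalizes doses across animals. Studies of that particular incentive need a different design.

## Appendix A. Time Reversal and Proof of Proposition 4.4

For a single counter, define $\Phi(x,R,I)=(x',D,J)$ by

$$
D=I\mathbf 1\{x+R>0\},\qquad x'=x+R-D,\qquad J=R+I-D.
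$$

If $x+R>0$, then $(D,J)=(I,R)$. Otherwise $\Phi$ fixes $(0,0,I)$. Since $x'+D=x+R$, the map $\Phi$ is an involution.

Write $\mathrm{be}_y$ for the Bernoulli$(y)$ mass function. The weight $\rho(y)^x\,\mathrm{be}_r(R)\,\mathrm{be}_y(I)$ is proportional to

$$
\rho(y)^{x+R}\{y/(1-y)\}^{R+I}.
$$

Both exponents are preserved by $\Phi$, so the weight is too.

Consider an episode taking the array $q$ to $q'$. The nodes $H_1,\ldots,H_\Gamma$ are distinct. Applying the invariance at each of them gives

$$
\pi_\theta(q)\prod_j \mathrm{be}_r(R_j)\,\mathrm{be}_p(B_j)\,\mathrm{be}_{\theta(H_j)}(I_j)
=\pi_\theta(q')\prod_j \mathrm{be}_r(D_j)\,\mathrm{be}_p(B_j)\,\mathrm{be}_{\theta(H_j)}(J_j). \tag{3}
$$

The map $(q,R,I,B)\mapsto(q',D,J,B)$ is a bijection. To invert it, start at the root and, for $j=1,\ldots,\Gamma$, compute

$$
(q(H_j),R_j,I_j)=\Phi(q'(H_j),D_j,J_j),\qquad H_{j+1}=\big(H_j,(I_j,D_jB_j)\big). \tag{4}
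$$

Unvisited counters are unchanged. In particular, $H_j$ is determined by $q'$, $D$, $B$ and $J_1,\ldots,J_{j-1}$.

We may therefore sum the right side of (3) over $J_\Gamma,\ldots,J_1$, in that order. This leaves $\pi_\theta(q')\prod_j\mathrm{be}_r(D_j)\mathrm{be}_p(B_j)$. Induction over episodes proves Proposition 4.4. ∎

Identity (3) also defines a *reversed episode*. Given $q'$, draw independent $D_j\sim\mathrm{Bernoulli}(r)$, $B_j\sim\mathrm{Bernoulli}(p)$ and $V_j\sim\mathrm{Uniform}(0,1)$. Then apply (4) with $J_j=\mathbf 1\{V_j\le\theta(H_j)\}$.

By repeated use of (3), $m$ equilibrium episodes can be generated by drawing the final array from $\pi_\theta$ and running $m$ reversed episodes with independent inputs. Every intermediate array has law $\pi_\theta$.

## Appendix B. Proof of Theorem 4.5

Put $\delta'=(r+\delta)/2$ and $\Theta=[\delta',1-\delta']^{\mathcal H}$. Write $\|q\|=\max_hq(h)$, and let $q_k$ be the array after episode $k$.

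### B.1 Counters stay small

A visited counter moves as $x\mapsto(x+R-I)_+$ in a forward episode, and as $x\mapsto(x+D-J)_+$ in a reversed one. Whatever the counter values, the following events force the next letter.

| Next letter | Forward (live point) | Reversed |
|---|---|---|
| $11$ | $R=I=B=1$ | $D=B=1$ |
| $10$ | $I=1,\ B=0$ | $D=1,\ B=0$ |
| $00$ | $I=0$ | $D=J=0$ |

For parameters in $\Theta$, each event has conditional probability at least $c=\delta'\min(r,1-r)\min(p,1-p)$. So each counter in operation is visited in each episode with conditional probability at least $c^\Gamma$.

The function $z\mapsto(1-r+rz)(1-\delta'+\delta'/z)$ is strictly convex, and equals one at $z=1$ and $z=1/\rho(\delta')$. Fix $z=\rho(\delta')^{-1/2}>1$, let $\omega<1$ be the value there, and put $\kappa=1-c^\Gamma(1-\omega)$. If a counter in operation has value $X$ before an episode and $X'$ after it, then in either direction

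$$
\mathbb E(z^{X'}\mid\text{past})\le\kappa z^X\ \text{ if }X\ge1,\qquad z^{X'}\le z\ \text{ if }X=0. \tag{5}
$$

In the actual experiment, a counter is zero until its run-in starts. By then all earlier points are live. Iterating (5) gives $\mathbb Ez^{q_k(h)}\le z/(1-\kappa)$. Summing over $h$ yields

$$
\sup_k\mathbb E\,z^{\|q_k\|}\le L. \tag{6}
$$

### B.2 Offers forget the initial counters

Let $\mathbb P_{\theta,q}$ be the law of the protocol with constant parameter $\theta$, initial array $q$, and all points live. Fix $j$, and let $t$ be point $j$ of episode $m+1$. Let $O_{<t}$ list the pairs $(D,B)$ before $t$, and define

$$
\lambda^m_{\theta,q}(o)=\mathbb E_{\theta,q}\big[\mathbf 1\{O_{<t}=o\}(D_t-r)\big].
$$

**Lemma B.1.** *For all $\theta\in\Theta$, all $q$ and all $m\ge0$,*

$$
\|\lambda^m_{\theta,q}\|_1\le u_m(q):=\min\{1,\ 3z^{\|q\|}e^{-m/L}\}.
$$

*Proof.* Work first in equilibrium. Draw $q_m\sim\pi_\theta$ and run episode $m+1$ forward. Generate episodes $m,\ldots,1$ in reverse, ending at $q_0$. Run a second reversed chain from an independent $\tilde q_m\sim\pi_\theta$, with the same inputs $(D,B,V)$, ending at $\tilde q_0$.

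The array $\tilde q_0$ and the pairs from episodes $1,\ldots,m$ are jointly independent of episode $m+1$. By Proposition 4.4, $D_t$ has mean $r$ given the earlier pairs of its own episode. Hence $\mathbb E\{\phi(\tilde q_0,O_{<t})(D_t-r)\}=0$ for every bounded $\phi$. It follows that

$$
\sum_q\pi_\theta(q)\|\lambda^m_{\theta,q}\|_1=\sup_{|\phi|\le1}\mathbb E\{\phi(q_0,O_{<t})(D_t-r)\}\le2\,\mathbb P(q_0\ne\tilde q_0). \tag{7}
$$

Take $\Gamma$ consecutive blocks of $\ell=\lfloor m/\Gamma\rfloor$ reversed episodes. Suppose the two arrays agree at all depths below $i$ at the start of block $i$. They continue to agree there. They also visit the same depth-$i$ node in each episode, with the same $(D,J)$.

At such a node, the maximum $X$ of the two counters follows $x\mapsto(x+D-J)_+$. Once it reaches zero, the two counters agree from then on. Both arrays have law $\pi_\theta$ at the start of the block, so at that time $\mathbb Ez^X\le2/(1-\rho(\delta')^{1/2})$.

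By (5), the probability that the smaller depths agree at the start of the block, but $X$ stays positive throughout it, is at most $C\kappa^\ell$. A union bound over nodes gives

$$
\mathbb P(q_0\ne\tilde q_0)\le C3^\Gamma\kappa^\ell\le Le^{-m/L}.
$$

Finally, $\pi_\theta(q)\ge\exp\{-C3^\Gamma(1+\|q\|)\}$. So (7) gives, for some $L_1=C^\Gamma\ge1$,

$$
\|\lambda^m_{\theta,q}\|_1\le\exp\{L_1(1+\|q\|)-m/L_1\}.
$$

The norm is also at most one. We may therefore raise the right side to the power $\min(1,\log z)/L_1$, which proves the lemma. ∎

### B.3 Slowly changing behavior

Return to the actual experiment. Fix a live point $t=(k,j)$, and let $d\ge j$ be the number of live points in episode $k$.

Since $k>db$, throughout episodes $k-b,\ldots,k$ the first $d$ points are in operation and the first $d-1$ are live. These $d$ points therefore follow the protocol on a tree of depth $d$, to which Lemma B.1 applies. Whether the laser is connected at point $d$ affects this subsystem only through later values of $\theta$.

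For $0\le m\le b$, let $\mathcal G_m$ be generated by $\mathcal F_{k-m-1}$ and the pairs $(D,B)$ at the first $d$ points of episodes $k-m,\ldots,k$ that precede $t$. These $\sigma$-fields decrease in $m$. Each contains $U$ and all entries of $O$ before $t$. Put

$$
e_m=\mathbb P(D_t=1\mid\mathcal G_m)-r.
$$

**Lemma B.2.** *Under Assumptions 4.1 and 4.2, $\|e_m\|_2\le L(\eta+e^{-m/L})$ for $0\le m\le b$.*

*Proof.* Assume first that $\Gamma(m+1)^2\eta\le1$. We use a Lindeberg-type replacement argument.

*Step 1: hybrid laws.* For $k-m\le l\le k$, let $\mathbb P^l$ follow the actual experiment through episode $l-1$ and then hold the parameter fixed at $\theta_l$. Regard $e_m$ as a fixed function of its conditioning variables. It is defined for every sequence of pairs, because each has positive conditional probability. Set

$$
\tau_l=\mathbb E^l\{e_m(D_t-r)\}.
$$

By (1), $\tau_k=\|e_m\|_2^2$. By Lemma B.1 and (6),

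$$
|\tau_{k-m}|\le\mathbb E\,u_m(q_{k-m-1})\le Le^{-m/L}. \tag{8}
$$

In episodes $l,\ldots,k$, the actual parameter is within $m\eta$ of $\theta_l$. Given the past, each value of an episode's variables $(R,B,I)$ is therefore at most $(1+m\eta/\delta)^\Gamma$ times as likely under $\theta_l$ as under the actual parameter. Iterating conditional expectations gives

$$
\mathbb E^le_m^2\le e^{\Gamma m(m+1)\eta/\delta}\|e_m\|_2^2\le C\|e_m\|_2^2. \tag{9}
$$

*Step 2: one replacement.* Let $l>k-m$, and put $i=k-l$ and $M=\Gamma(i+1)$. For the variables involved, $\mathbb P^{l-1}$ can also be described as following the actual experiment through episode $l-1$ and then using $\theta_{l-1}$.

Write $e_m=e_m(W,o)$, where $W$ collects the conditioning variables through episode $l-1$ and $o$ lists the later pairs. Since $W$, $q_{l-1}$, $\theta_{l-1}$ and $\theta_l$ are $\mathcal F_{l-1}$-measurable,

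$$
\tau_l-\tau_{l-1}=\mathbb E\sum_oe_m(W,o)\Delta(o),\qquad
\Delta=\lambda^i_{\theta_l,q_{l-1}}-\lambda^i_{\theta_{l-1},q_{l-1}}.
$$

This vanishes if $\eta=0$. Otherwise we bound $\Delta$ in two ways.

First, the probability of each path of $(R,B,I)$ contains at most $M$ factors involving $\theta$. Since $M\eta\le1$,

$$
|\Delta(o)|\le CM\eta\,\mathbb P_{\theta_l,q_{l-1}}(o). \tag{10}
$$

Second, put $v=(\theta_l-\theta_{l-1})/\eta$, $x_0=\delta-\delta'$, $u=u_i(q_{l-1})$ and

$$
F(x)=\lambda^i_{\theta_{l-1}+xv,\;q_{l-1}},\qquad 0\le x\le\eta+x_0.
$$

The parameter stays in $\Theta$, so $\|F(x)\|_1\le u$. Each path probability is a constant times at most $M$ affine factors, each at least $\delta'$ and with slope at most one in absolute value. Hence $\|F''(x)\|_1\le(M/\delta')^2$.

As in Landau's inequality, Taylor's formula now gives, for $x\le\eta$ and $0<y\le x_0$,

$$
\|F'(x)\|_1\le\frac{2u}{y}+\frac{yM^2}{2\delta'^2}.
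$$

Choose $y=x_0\sqrt u/M$ and integrate over $[0,\eta]$ to obtain

$$
\|\Delta\|_1\le CM\eta\sqrt u. \tag{11}
$$

By Cauchy–Schwarz, (9)–(11) and (6),

$$
|\tau_l-\tau_{l-1}|\le\Big(\mathbb E\sum_oe_m^2|\Delta|\Big)^{1/2}\big(\mathbb E\|\Delta\|_1\big)^{1/2}
\le CM\eta\,\|e_m\|_2\,(\mathbb Eu)^{1/4}
\le L(i+1)e^{-i/L}\,\eta\,\|e_m\|_2 .
$$

*Step 3: summation.* Summing over $l$ and using (8) gives

$$
\|e_m\|_2^2\le L\eta\|e_m\|_2+Le^{-m/L}.
$$

Thus $\|e_m\|_2\le L_0(\eta+e^{-m/L_0})$ for some $L_0=C^\Gamma$, whenever $\Gamma(m+1)^2\eta\le1$.

It remains to remove this restriction when $\eta>0$. Put $m_0=\lceil L_0\log(1/\eta)\rceil$. For a sufficiently large $L$, the inequality $\eta\le1/L$ implies $\Gamma(m_0+1)^2\eta\le1$. The bound then holds for $m\le m_0$. For $m_0<m\le b$, Jensen's inequality gives $\|e_m\|_2\le\|e_{m_0}\|_2\le2L_0\eta$. If $\eta>1/L$, the lemma follows from $|e_m|\le1$. ∎

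*Proof of Theorem 4.5.* Work within an arm. At each live point, $B_t$ is independent of $(U,O_{<t},D_t)$. Also,

$$
\mathrm{KL}\{\mathrm{Bernoulli}(r+x)\,\|\,\mathrm{Bernoulli}(r)\}\le \frac{x^2}{r(1-r)}.
$$

The chain rule for relative entropy, Jensen's inequality and Lemma B.2 with $m=b$ give

$$
\mathrm{KL}\big(\mathcal L(U,O)\,\|\,\mathcal L(U)\otimes\nu\big)
\le\sum_{t\text{ live}}\frac{\mathbb E\big[\{\mathbb P(D_t=1\mid U,O_{<t})-r\}^2\big]}{r(1-r)}
\le LK(\eta+e^{-b/L})^2.
$$

Pinsker's inequality completes the proof. ∎

## Appendix C. Proofs of the Remaining Results

*Proof of Corollary 4.6.* Within an arm, $\bar A$ is a function of potential availabilities and independent random numbers. By Assumption 4.3, the conditional law of $Y(0,\bar A)$ given $(U,\bar A)=(u,\bar a)$ is that of $Y(0,\bar a)$ given $U=u$. This kernel is the same in both arms.

By Theorem 4.5, the law of $Y(0,\bar A)$ in either arm is therefore within $\varepsilon$ of one common law. For an open-loop arm it equals that law. The first claim follows from

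$$
\mathbb E(Y\mid G=1)-\mathbb E(Y\mid G=0)-\psi=\mathbb E\{Y(0,\bar A)\mid G=1\}-\mathbb E\{Y(0,\bar A)\mid G=0\}.
$$

Under the null, $Y=Y(0,\bar A)$ in both arms. Given the arm labels, the $n$ outcomes are then within $n\varepsilon$ of an i.i.d. sample. This proves the second claim. ∎

*Proof of Corollary 4.7.* Let $E=\{\boldsymbol D_k=\boldsymbol 1,\boldsymbol B_k=\boldsymbol a\}$, which is the conditioning event. Write $g_k=g_k(\boldsymbol a)$.

Given $\mathcal F_{k-1}$, the event $E$ is the intersection of $\{\boldsymbol I_k(\boldsymbol a)=\boldsymbol 1\}$ with an event determined by the episode's random numbers. Hence $\mathbb E(Y_k\mathbf 1_E)=\mathbb E(g_k\mathbf 1_E)$. Also $\mathbb P(E)\ge\{r\delta\min(p,1-p)\}^\Gamma$.

Let $W$ be bounded and $\mathcal F_{k-m-1}$-measurable, with $m\le b$. Replace the factors of $\mathbf 1_E=\prod_jD_{kj}\mathbf 1\{B_{kj}=a_j\}$ by their $\nu$-expectations, from last to first. Lemma B.2 gives

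$$
\big|\mathbb E[W\{\mathbf 1_E-\nu(E)\}]\big|\le L\|W\|_\infty(\eta+e^{-m/L}). \tag{12}
$$

Take $m_1=\min(b,\lceil1/\eta\rceil)$, with $m_1=b$ if $\eta=0$. Apply (12) to each term of

$$
g_k=g_{k-m_1}+\sum_{m=0}^{m_1-1}(g_{k-m}-g_{k-m-1}).
$$

Since $m_1\eta\le2$ and $e^{-m_1/L}\le e^{-b/L}+L\eta$, we obtain

$$
|\mathbb E(g_k\mathbf 1_E)-\nu(E)\,\mathbb Eg_k|\le L(\eta+e^{-b/L}).
$$

By (12) with $W=1$, the same bound holds for $|\mathbb P(E)-\nu(E)|$. Combine the two bounds and divide by $\mathbb P(E)$. ∎

*Proof of Theorem 4.8.* Both parts use one construction. Let $U=\xi$ be a vector of independent fair signs. Let $\chi(\xi,\bar a)\in[-1,1]$ be odd in $\xi$. Without the protein, availabilities are fair coins independent of $\xi$. In population $\pm$, set

$$
Y(1,\bar a)=\tfrac12,\qquad Y(0,\bar a)=\mathbf 1\big\{V\le\tfrac12\big(1\pm\chi(\xi,\bar a)\big)\big\},
$$

where $V$ is an independent uniform variable. Assumption 4.3 holds.

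Behavior with the protein, specified below, is the same in both populations. Replacing $\xi$ by $-\xi$ in every control animal turns one population into the other without changing any recorded variable. The populations are thus indistinguishable, and

$$
\psi_--\psi_+=\mathbb E\{\chi(\xi,\bar A)\mid G=1\}.
$$

(b) Let $\xi$ be a single sign that selects one of the two given behaviors. Take $\chi=\xi\,\mathrm{sign}\{P_+(\bar a)-P_-(\bar a)\}$. The gap is

$$
\tfrac12\sum_{\bar a}|P_+(\bar a)-P_-(\bar a)|=\mathrm{TV}(P_+,P_-).
$$

(a) Use one sign $\xi_{kj}$ per decision point. With the protein, let the $I_{kj}$ be independent $\mathrm{Bernoulli}\{(1+\eta\xi_{kj})/2\}$ given $\xi$. Assumptions 4.1 and 4.2 hold.

If there are $N\ge1$ pulses, let $m$ be the largest odd number at most $N$. Let $\chi$ be the sign of the sum of the $\xi_{kj}$ at the first $m$ pulses. If $N=0$, put $\chi=0$.

A treatment-arm animal's signs affect the recorded data only through its availabilities. Given the data, the signs at its pulses are therefore independent with mean $\eta$. So the conditional mean of $\chi$ is $\mu_m(\eta)$, where $\mu_m(x)$ is the expected sign of a sum of $m$ independent signs of mean $x$.

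We have $\mu_m(0)=0$. Differentiating the binomial tail gives

$$
\mu_m'(x)=m\binom{m-1}{(m-1)/2}2^{-(m-1)}(1-x^2)^{(m-1)/2}\ge0.
$$

The binomial coefficient times $2^{-(m-1)}$ is at least $(2m)^{-1/2}$. For $0\le x\le m^{-1/2}$, the last factor is at least $e^{-1/2}$. Since $m\ge N/2$,

$$
\mu_m(\eta)\ge(2e)^{-1/2}\min\{1,\eta\sqrt m\}\ge\tfrac14\min\{1,\eta\sqrt N\}.
$$

Taking expectations proves (a). ∎

*Proof of Theorem 4.9.* Fix $r=\delta/2$ and $p=1/2$. Divide the session into episodes of length $M=(w+\Gamma)s$. An episode beginning just after time $\tau$ has decision points at $\tau+(w+j)s$, for $j=1,\ldots,\Gamma$. Give no pulses at other times. Condition (iii) implies Assumption 4.1.

To check Assumption 4.2, fix $h\in\mathcal H$. Consider the rule that gives the pulses listed in $h$ whenever the animal is available for them. We compare the laws of the availabilities under this rule in two consecutive episodes, each conditional on its own past.

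- Freezing the kernel at its value at the start of an episode changes that episode's law by at most $M^2\eta$, by (i) and stepwise coupling.
- The two frozen kernels differ by at most $M\eta$. Replacing one by the other costs at most $M^2\eta$.
- At least $ws$ pulse-free transitions precede the first decision point. By (ii), changing the initial state and treatment costs at most $\gamma^w$.

The two laws thus differ by at most $3M^2\eta+\gamma^w$. Under each, $h$ has probability at least $\delta^\Gamma$. So Assumption 4.2 holds with

$$
\eta'=\min\{1,\ 2\delta^{-\Gamma}(3M^2\eta+\gamma^w)\}.
$$

Let $L=C^\Gamma$ be the constant in Theorem 4.5, and choose

$$
\Gamma=\Big\lfloor\frac{\zeta\log T}{2\log(C/\delta)}\Big\rfloor,\qquad w=\Big\lceil\frac{3\log T}{\log(1/\gamma)}\Big\rceil,\qquad b=\lceil\sqrt T\rceil .
$$

Then $L\delta^{-\Gamma}\le T^{\zeta/2}$, $b/L\ge T^{1/4}$ and $M=O(\log T)$. Let $\nu_T$ be the law of $\bar A$ induced by $\nu$. Theorem 4.5 bounds the total variation by

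$$
T^{1/2+\zeta/2}\big(6M^2\eta+2T^{-3}+e^{-T^{1/4}}\big).
$$

For large $T$, this is at most $T^{1/2+\zeta}\eta+T^{-1}$.

Finally, the run-in takes $\Gamma bM=o(T)$ timepoints, and $\Gamma/M$ is bounded below. Each live point has a pulse with probability at least $r\delta p$. The expected number of pulses is therefore at least $fT$ for some $f>0$. ∎

## References

Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *Journal of the American Statistical Association* 113, 1112–1121.

Burke, P. J. (1956). The output of a queuing system. *Operations Research* 4, 699–704.

Church, R. M. (1964). Systematic effect of random error in the yoked control design. *Psychological Bulletin* 62, 122–131.

Draief, M., Mairesse, J. and O'Connell, N. (2005). Queues, stores, and tableaux. *Journal of Applied Probability* 42, 1145–1167.

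Galbicka, G. (1994). Shaping in the 21st century: moving percentile schedules into applied settings. *Journal of Applied Behavior Analysis* 27, 739–760.

Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *Advances in Neural Information Processing Systems* 34.

Hsu, J. and Burke, P. J. (1976). Behavior of tandem buffers with geometric input and Markovian output. *IEEE Transactions on Communications* 24, 358–361.

Jiang, Z., Ben-Michael, E., Greiner, D. J., Halen, R. and Imai, K. (2024). Longitudinal causal inference with selective eligibility. arXiv:2410.17864.

Kelly, F. P. (1979). *Reversibility and Stochastic Networks*. Wiley.

Loewinger, G., Levis, A. W. and Pereira, F. (2024). Nonparametric causal inference for optogenetics: sequential excursion effects for dynamic regimes. arXiv:2405.18597.

McClean, A. and Díaz, I. (2025). Propensity score weighting across counterfactual worlds: longitudinal effects under positivity violations. arXiv:2507.10774.

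Pearl, J. (2001). Direct and indirect effects. *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*, 411–420.

Reich, E. (1957). Waiting times when queues are in tandem. *Annals of Mathematical Statistics* 28, 768–773.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3, 143–155.

Vaughan, W. and Miller, H. L. (1984). Optimization versus response-strength accounts of behavior. *Journal of the Experimental Analysis of Behavior* 42, 337–348.

Vovk, V. (2002). On-line confidence machines are well-calibrated. *Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science*, 187–196.
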